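\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,bm}
\usepackage[margin=1in]{geometry}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cM}{\mathcal M}
\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\bx}{\bm x}
\newcommand{\dB}{d_B^{(n)}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\Ddim}{\mathrm{Ddim}}
\newcommand{\eop}{\hspace*{\fill}$\Box$\medskip}

\title{Effective Cardinality and Sharp Rates of Convergence\\
for MDL-based Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper sharpens the rate of convergence of minimum description length (MDL)
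learning with normalized maximum likelihood (NML) distributions. For a finite
family of model classes, Yamanishi showed that the output is at Bhattacharyya
distance more than $\epsilon$ from the truth with probability
$O(n^{\Ddim/4}e^{-n\epsilon})$, where $\Ddim$ is the descriptive dimension of the
true class. For the same algorithm and distance, we lower the power of $n$ to
$\Ddim/4-1/2$ and prove that this power is optimal. The gain of $n^{-1/2}$ needs
no smoothness. It holds under a support condition and an entropy condition that
admits singular and nonparametric classes, and neither condition can be dropped.
We also replace the number of classes, which multiplies the earlier bound, by an
{\em effective cardinality} that is never larger and can be small for uncountable
families. The main tool is an inequality of Bahadur--Rao type for weighted suprema
of product densities.
\end{abstract}

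\section{Introduction}

\subsection{Motivation}

We study model selection by NML codelength. Given a family $\cF$ of model classes
and $n$ independent observations, the learner picks the class that gives the data
the shortest NML codelength and returns the NML distribution $\hat p$ of that
class. Yamanishi \cite[Theorem 3.1]{Y} proved that if $\cF$ is finite and the true
distribution $p^*$ belongs to $\cP^*\in\cF$, then
\begin{equation}\label{old}
\Prob[\dB(\hat p,p^*)>\epsilon]<|\cF|\,C_n(\cP^*)^{1/2}e^{-n\epsilon}.
\end{equation}
Here $\dB$ is the Bhattacharyya distance per observation and $\log C_n(\cP^*)$ is
the parametric complexity. Under regularity conditions he deduced the order
$n^{\Ddim(\cP^*)/4}e^{-n\epsilon}$.

This bound raises two questions. First, the dimension enters only through the
power of $n$, so one would like to know whether that power is the right one. The
proof of (\ref{old}) rests on Markov's inequality, which loses a factor $\sqrt n$
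for a nondegenerate i.i.d.\ sum. The logarithm of an NML distribution is a
supremum of such sums, and classical refinements do not apply to it without
further structure.

Second, (\ref{old}) charges for every class separately, however much the classes
overlap. It is weak for families assembled from a few components in exponentially
many ways, and it says nothing about a continuum of nested classes.

The aim of this paper is to answer both questions without changing the algorithm.

\subsection{Related Work}

The square-root likelihood ratio argument behind (\ref{old}) goes back to Barron
and Cover \cite{BC}. It was developed for penalized likelihood in \cite{Z,CB,BK}.
Gr\"unwald and Mehta \cite{GM} bounded the risk of an estimator by the Shtarkov
integral of an exponentially tilted class. Our effective cardinality is a variant
of their quantity, applied to the NML distributions that are far from the truth.
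What we add on this point is its evaluation from the structure of the family. The
link between $\Ddim$ and MDL learning is taken up again in \cite{YH}. We know of no
general bound for this algorithm with a smaller power of $n$ than (\ref{old}).

Bahadur and Ranga Rao \cite{BR} found the factor $n^{-1/2}$ for large deviations of
a single sum. Exact asymptotics are also classical for likelihood ratio statistics
in exponential families; see e.g.\ \cite{W}. A similar gain over Markov's
inequality is the subject of Talagrand's convolution conjecture \cite{T}, settled
in Gaussian space in \cite{EL,L} and on the Boolean cube in \cite{C,LGF}. Those
results concern functions smoothed by a noise operator. Closest to our tool is a
theorem of Gozlan, Madiman, Roberto and Samson \cite[Theorem 1.4]{GMRS}, found
independently by van Handel. It states that if $G$ is a standard Gaussian vector,
$f$ is convex and $Ee^{f(G)}=1$, then $\Prob[f(G)\ge t]\le 1-\Phi(\sqrt{2t})$ for
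$t\geq0$. This can replace our Theorem \ref{env} for Gaussian location models.
Its proof uses Gaussian geometry, and Theorem \ref{low3} shows that no bound free
of complexity terms holds for general models.

Anti-concentration for maxima of linear functions of independent signs was studied
in \cite{K,OST,CCKK}. Those bounds are for the untilted law and contain the square
root of the logarithm of the number of functions. From them we take the idea of
counting the single-coordinate moves that cross a level set. From Eldan and Lee
\cite{EL} we take the reduction of a tail bound to anti-concentration under the
tilted law.

\subsection{Significance of This Paper}

Our contributions are the following.

(1) {\em The power of $n$ is lowered by one half.} For fixed $\epsilon$ we prove
\begin{equation}\label{new}
\Prob[\dB(\hat p,p^*)\ge\epsilon]
=O\!\left(\kappa_n(\cF,\epsilon)\,C_n(\cP^*)^{1/2}\,n^{-1/2}e^{-n\epsilon}\right),
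\qquad \kappa_n(\cF,\epsilon)\le|\cF|.
\end{equation}
It suffices that the Hellinger bracketing entropy at scale $\delta$ be
$O(1/\delta)$ and that the models be absolutely continuous with respect to $p^*$.
For bounded likelihood ratios we also give a bound that is uniform in $n$,
$\epsilon$ and $\cF$.

(2) {\em Large and infinite families are covered.} For the $2^s-1$ unions of $s$
classes, $\kappa_n$ is at most $s$. For a nested family of any cardinality, it is
at most $1+\frac12\sup_{\cP}\log C_n(\cP)$. On a finite alphabet, the expected
distance has a bound with no term for the size of the family.

(3) {\em The new bounds are optimal.} The order (\ref{new}) is attained by two
classes, where the true class may have the complexity of any given class on a
finite alphabet that contains a positive distribution. It is also attained by
uncountable families. The entropy term in our uniform bound is attained as well.

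Section 2 defines the effective cardinality and evaluates it. Section 3 gives the
rates of convergence, and Section 4 gives the lower bounds. Section 5 concludes.
Two longer proofs are in the Appendix.

\section{Effective Cardinality}

\subsection{NML, Parametric Complexity and Entropy}

All densities are taken with respect to a $\sigma$-finite measure on the data
domain $\cX$; in the discrete case integrals are sums. For a function $p$ on $\cX$
and $\bx=(x_1,\dots,x_n)$ we write $p(\bx)=\prod_ip(x_i)$. A {\em class} is a
nonempty set of probability densities on $\cX$. The data are i.i.d.\ from $p^*$.
For measurability, we assume that each supremum of functions below equals the
supremum over a countable subcollection. This is automatic if $\cX$ is countable,
or if it is a separable metric space and the densities are continuous.

\begin{definition}{\rm
The {\em NML distribution} \cite{S} of a class $\cP$ is
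\[
q_{\cP}(\bx)=\frac{\sup_{p\in\cP}p(\bx)}{C_n(\cP)},\qquad
C_n(\cP)=\int\sup_{p\in\cP}p(\bx)\,d\bx .
\]
The {\em Bhattacharyya distance} of a density $q$ on $\cX^n$ from $p^*$ is
$\dB(q,p^*)=-\frac1n\log\int\sqrt{q(\bx)p^*(\bx)}\,d\bx$.}
\end{definition}

We assume $C_n(\cP)<\infty$ for all $\cP\in\cF$; note that $C_n(\cP)\geq1$. We put
\[
\Ddim(\cP)=\lim_{n\to\infty}\frac{2\log C_n(\cP)}{\log n}
\]
when the limit exists. This agrees with the descriptive dimension of \cite{Y}
under the conditions used there for the rate of convergence. A regular
$k$-parameter class has $C_n(\cP)=\Theta(n^{k/2})$ \cite{R}.

Let $\cU$ be the union of the classes in $\cF$. A {\em bracket} $[l,h]$, where
$0\le l\le h$, is the set of functions $p$ with $l\le p\le h$. Let $N(\delta)$ be
the least number of brackets with $\|\sqrt h-\sqrt l\|_2\le\delta$ that cover
$\cU$. Define
\[
L_n=1+\inf_{\delta>0}\{n\delta+\log N(\delta)\}.
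\]
When $L_n<\infty$, fix $\delta_n$ with $n\delta_n+\log N(\delta_n)\le L_n$. Then
\begin{equation}\label{CL}
C_n(\cP)\le N(\delta_n)(1+\delta_n)^{2n}\le e^{2L_n}\qquad(\cP\in\cF).
\end{equation}
If $N(\delta)$ is polynomial in $1/\delta$, then $L_n=O(\log n)$. This is so on a
finite alphabet. It is also so for a bounded parameter set in $\mathbb R^k$ when
$|\sqrt{p_\theta}-\sqrt{p_{\theta'}}|\le|\theta-\theta'|^aG$ for some $a>0$ and
$G\in L^2$, whether or not the Fisher information is singular. If
$\log N(\delta)=O(1/\delta)$, then $L_n=O(\sqrt n)$. Uniformly bounded monotone
densities on $[0,1]$ are an example \cite[Theorem 2.7.5]{VW}.

\subsection{Definition of Effective Cardinality}

We count the classes that are far from $p^*$ in a way that allows for overlap.

\begin{definition}{\rm
Let $\cF_\epsilon=\{\cP\in\cF:\dB(q_\cP,p^*)\ge\epsilon\}$ and
\[
\mu_\epsilon(\bx)=e^{n\epsilon}\sup_{\cP\in\cF_\epsilon}\sqrt{q_\cP(\bx)p^*(\bx)},
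\]
where an empty supremum is $0$. The {\em effective cardinality} of $\cF$, relative
to $p^*$, is $\kappa_n(\cF,\epsilon)=\max\{1,\int\mu_\epsilon\}$.}
\end{definition}

For a nonnegative function $p$ on $\cX$ let $\rho(p)=\int\sqrt{pp^*}$. We call the
density $m_p=\sqrt{pp^*}/\rho(p)$ the {\em midpoint} of $p$. Densities with
$\rho(p)=0$ contribute nothing outside a null set, and we omit them whenever
midpoints are used. Put
\[
T_\cP(\bx)=\sup_{p\in\cP}\sqrt{p(\bx)p^*(\bx)}=\sup_{p\in\cP}\rho(p)^nm_p(\bx),
\qquad a_\cP=\int T_\cP .
\]
For every $p\in\cP$ we have
\begin{equation}\label{aP}
\rho(p)^n\le a_\cP=C_n(\cP)^{1/2}e^{-n\dB(q_\cP,p^*)}.
\end{equation}
If $a_\cP>0$, it follows that
\begin{equation}\label{mid}
e^{n\dB(q_\cP,p^*)}\sqrt{q_\cP(\bx)p^*(\bx)}=\frac{T_\cP(\bx)}{a_\cP}
\le\sup_{p\in\cP}m_p(\bx).
\end{equation}

\begin{theorem}\label{card}
The following hold for all $n$, $\epsilon$ and $p^*$.

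{\rm (i)} $\kappa_n(\cF,\epsilon)\le|\cF|$, and
$\kappa_n(\cF\cup\cF',\epsilon)\le\kappa_n(\cF,\epsilon)+\kappa_n(\cF',\epsilon)$.

{\rm (ii)} If every member of $\cF$ is a union of some of the classes
$\cQ_1,\dots,\cQ_s$, then $\kappa_n(\cF,\epsilon)\le s$.

{\rm (iii)} If $\cF$ is totally ordered by inclusion, then
$\kappa_n(\cF,\epsilon)\le1+\frac12\sup_{\cP\in\cF}\log C_n(\cP)$.

{\rm (iv)} If the midpoints of $\cU$ lie in a class $\cM$, then
$\kappa_n(\cF,\epsilon)\le C_n(\cM)$.
\end{theorem}

Part (iv) applies, for example, when $\cU\cup\{p^*\}$ lies in an exponential family
$\cM$ with a convex set of natural parameters.

\medskip\noindent
{\em Proof.} Each $\cP\in\cF_\epsilon$ contributes to $\mu_\epsilon$ a function
that is at most the density $T_\cP/a_\cP$. Bounding suprema by sums gives (i), and
(\ref{mid}) gives (iv). In case (ii), $T_\cP=\max_{\cQ_j\subset\cP}T_{\cQ_j}$, and
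$a_\cP\ge a_{\cQ_j}$ for these $j$. Hence
$\mu_\epsilon\le\sum_jT_{\cQ_j}/a_{\cQ_j}$, where the sum is over $j$ with
$0<a_{\cQ_j}<\infty$.

For (iii), by monotone convergence it suffices to treat a finite chain
$\cP_1\subset\dots\subset\cP_s$ in $\cF_\epsilon$. Put $c_j=C_n(\cP_j)^{-1/2}$ and
$c_{s+1}=0$. The $c_j$ decrease and the $T_{\cP_j}$ increase, so
\[
\max_ic_iT_{\cP_i}\le\sum_{j=1}^s(c_j-c_{j+1})T_{\cP_j}.
\]
By (\ref{aP}), $e^{n\epsilon}a_{\cP_j}\le1/c_j$. Therefore
$\int\mu_\epsilon\le\sum_j(1-c_{j+1}/c_j)\le1+\log(c_1/c_s)$, and $c_1\le1$. \eop

We shall also need brackets for midpoints.

\begin{lemma}\label{br}
If $0<\delta\le\rho_0/2$, then $\{m_p:p\in\cU,\ \rho(p)\ge\rho_0\}$ is covered by
$N(\delta)$ brackets $[l',h']$ with $\int(h'-l')\le4\delta/\rho_0$.
\end{lemma}
{\em Proof.} Let $[l,h]$ be one of the $N(\delta)$ brackets, containing such a $p$.
By the Cauchy--Schwarz inequality $\rho(h)-\rho(l)\le\delta$, so
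$\rho(l)\ge\rho_0/2$. Take $l'=\sqrt{lp^*}/\rho(h)$ and $h'=\sqrt{hp^*}/\rho(l)$.
Then $\int(h'-l')=(\rho(h)-\rho(l))(1/\rho(l)+1/\rho(h))\le4\delta/\rho_0$. \eop

\section{Sharp Rate of Convergence of Learning NML Distributions}

The MDL learning algorithm selects $\hat\cP\in\cF$ maximizing $q_\cP(\bx)$ and
outputs $\hat p=q_{\hat\cP}$. We assume that a measurable maximizer exists. Ties
may be broken arbitrarily.

We call a density $p$ a {\em truncation} of $p^*$ if, under $p^*$, the ratio
$p/p^*$ takes only the values $0$ and $1$, each with positive probability. A
truncation has mass on $\{p^*=0\}$. So the Hellinger closure of $\cU$ contains no
truncation if all members of $\cU$ are absolutely continuous with respect to $p^*$.

\begin{theorem}\label{main}
Let $p^*\in\cP^*\in\cF$, where $\cF$ may be infinite. For $\epsilon>0$ put
\[
t=n\epsilon-\tfrac12\log C_n(\cP^*),\qquad\kappa=\kappa_n(\cF,\epsilon).
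\]

{\rm (a)} Without further conditions,
$\Prob[\dB(\hat p,p^*)\ge\epsilon]\le\kappa e^{-t}$.

{\rm (b)} Suppose that $B^{-1}\le p/p^*\le B$ on $\{p^*>0\}$ for all $p\in\cU$.
There is a constant $A$, depending only on $B$, such that whenever $t>0$,
\[
\Prob[\dB(\hat p,p^*)\ge\epsilon]\le
A\left(\frac1{\sqrt t}+\frac{L_n}t\right)\kappa e^{-t}.
\]

{\rm (c)} Suppose instead that $N(\delta)<\infty$ for all $\delta>0$ and that the
Hellinger closure of $\cU$ contains no truncation of $p^*$. Let
$0<\epsilon_0\le\epsilon_1<\infty$. There is a constant $A$, depending only on
$\cU,p^*,\epsilon_0,\epsilon_1$, such that for all $n$ and all
$\epsilon\in[\epsilon_0,\epsilon_1]$,
\[
\Prob[\dB(\hat p,p^*)\ge\epsilon]\le
A\left(\frac1{\sqrt n}+\frac{L_n}n\right)\kappa e^{-t}.
\]
\end{theorem}

The right-hand side of (\ref{old}) is $|\cF|e^{-t}$. Part (a) replaces $|\cF|$ by
$\kappa$, and parts (b) and (c) gain a further factor. The entropy appears in a
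separate term and does not multiply the leading one. In (c) it therefore costs
nothing as long as $L_n=O(\sqrt n)$.

The gain comes from the following inequality.

\begin{theorem}\label{env}
Let $r$ be a density on $\cX$, and let $\cM$ be a set of densities that vanish
where $r$ does. Suppose that $\cM$ is covered by $N$ brackets $[l,h]$ with
$\int(h-l)\le\delta$, and put $L=1+n\delta+\log N$. Write $g_m=\log(m/r)$. Suppose
that for a measurable $S\subset\{r>0\}$ and constants $B\ge2$, $v>0$, every
$m\in\cM$ satisfies $|g_m|\le\log B$ on $S$ and
\[
V(m):=\iint_{S\times S}(g_m(z)-g_m(y))_+^2\,r(y)r(z)\,dy\,dz\ \ge\ v .
\]
Let $\mu(\bx)=\sup_{m\in\cM}w(m)m(\bx)$, with arbitrary weights $w(m)\ge0$. If
$\bx$ is i.i.d.\ from $r$, then for every real $t$,
\[
\Prob[\mu(\bx)\ge e^tr(\bx)]\le
A\left(\frac1{\sqrt{nv}}+\frac L{nv}\right)e^{-t}\int\mu ,
\]
where $A$ depends only on $B$.
\end{theorem}
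(The proof is in Appendix A.1.)

\medskip\noindent
{\em Proof of Theorem \ref{main}.} The selected class satisfies
\begin{equation}\label{sel}
q_{\hat\cP}(\bx)\ge q_{\cP^*}(\bx)\ge p^*(\bx)/C_n(\cP^*).
\end{equation}
Hence $\hat\cP\in\cF_\epsilon$ implies
\begin{equation}\label{event}
\mu_\epsilon(\bx)\ge e^tp^*(\bx).
\end{equation}
Markov's inequality gives (a). For the other parts we write
\begin{equation}\label{rep}
\mu_\epsilon(\bx)=\sup_{p\in\cU}w(p)m_p(\bx),\qquad
w(p)=\sup_{\cP\in\cF_\epsilon:\,p\in\cP}\frac{e^{n\epsilon}\rho(p)^n}{C_n(\cP)^{1/2}}.
\end{equation}
By (\ref{aP}), $w(p)\le1$. When several densities share a midpoint, we give it the
supremum of their weights.

To prove (b), we may take $B\ge2$. Let $r=p^*$ and $S=\{p^*>0\}$. For $p\in\cU$ we
have $\rho(p)\ge B^{-1/2}$ and $B^{-1}\le m_p/p^*\le B$ on $S$. Thus (\ref{event})
has probability zero if $t>n\log B$. Let $c=1/(32B^{3/2})$. If $L_n\ge ct$, then
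(b) follows from (a). So assume $L_n<ct\le cn\log B$. Then
$\delta_n\le L_n/n\le B^{-1/2}/2$, and Lemma \ref{br} covers the midpoints by
$N(\delta_n)$ brackets of $L^1$-size at most $\delta'=4\sqrt B\delta_n$.

Put $v=t/(4B^2n)$ and split the supremum (\ref{rep}) in two. For the midpoints with
$V(m)\ge v$, Theorem \ref{env} gives the claimed bound.

For the remaining midpoints, note that $V(m)$ is the variance of $g_m$ under $p^*$.
The exponential function is $B$-Lipschitz on $(-\infty,\log B]$, so
$\int_S m^2/p^*\le1+B^2v$. Let $h$ be the upper end of a bracket containing such an
$m$, cut down so that $h\le Bp^*$. Then $\int_S h^2/p^*\le1+B^2v+2B\delta'$. Apply
Markov's inequality to $(h(\bx)/p^*(\bx))^2$ and sum over these brackets. Since
$w\le1$, the remaining midpoints cause (\ref{event}) with probability at most
\[
N(\delta_n)\exp\left(-2t+\tfrac t4+8B^{3/2}n\delta_n\right)
\le e^{-3t/2}\le\frac{\kappa e^{-t}}{\sqrt t}.
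\]
This proves (b). Part (c) needs a compactness argument, which is given in Appendix
A.2. \eop

We now express the result in terms of $\Ddim$.

\begin{corollary}\label{ddim}
Fix $\epsilon>0$ and $p^*\in\cP^*\in\cF$ with $\cF$ finite. Suppose that
$\log N(\delta)=O(1/\delta)$ and that the closure of $\cU$ contains no truncation
of $p^*$. Then
\[
\Prob[\dB(\hat p,p^*)\ge\epsilon]
=O\left(C_n(\cP^*)^{1/2}n^{-1/2}e^{-n\epsilon}\right).
\]
If $\Ddim(\cP^*)$ exists and is finite, this is at most
$n^{\Ddim(\cP^*)/4-1/2+o(1)}e^{-n\epsilon}$. For a regular $k$-parameter class it is
$O(n^{k/4-1/2}e^{-n\epsilon})$. If $N(\delta)$ is polynomial in $1/\delta$, the same
bounds hold with an extra factor $\log n$ when $\cF$ is a union of finitely many
nested families of arbitrary cardinality.
\end{corollary}
{\em Proof.} Use Theorem \ref{main}(c) with $L_n=O(\sqrt n)$ and $\kappa\le|\cF|$.
In the last case, Theorem \ref{card}(i),(iii) and (\ref{CL}) give
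$\kappa=O(L_n)=O(\log n)$. \eop

The next corollary concerns the expected distance. Its second part includes the
agnostic case.

\begin{corollary}\label{risk}
{\rm (i)} If $p^*\in\cP^*\in\cF$ and $\kappa_n(\cF,\epsilon)\le\bar\kappa$ for all
$\epsilon>0$, then
\[
E[\dB(\hat p,p^*)]\le\frac{\log C_n(\cP^*)}{2n}+\frac{1+\log\bar\kappa}n .
\]
{\rm (ii)} If $\cX$ is finite, then for every family $\cF$ and every $p^*$,
\[
E[\dB(\hat p,p^*)]\le\inf_{p\in\cP\in\cF}
\left\{\frac{D(p^*\|p)}2+\frac{\log C_n(\cP)}{2n}\right\}+\frac{|\cX|-1}n ,
\]
where $D$ is the Kullback--Leibler divergence.
\end{corollary}
{\em Proof.} Part (i) follows by integrating Theorem \ref{main}(a). For (ii), fix
$p\in\cP\in\cF$ with $D(p^*\|p)<\infty$. Almost surely
$\hat p(\bx)\ge p(\bx)/C_n(\cP)>0$. The empirical distribution $\tilde p$ maximizes
the likelihood, so the right-hand side of (\ref{mid}) is at most $\tilde p(\bx)$.
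Applying (\ref{mid}) to $\hat\cP$ gives
\[
n\dB(\hat p,p^*)\le\frac12\log\frac{p^*(\bx)}{p(\bx)}+\frac12\log C_n(\cP)
+nD(\tilde p\|p^*).
\]
Now take expectations and use
\begin{equation}\label{chi}
E[nD(\tilde p\|p^*)]\le E[n\chi^2(\tilde p\|p^*)]\le|\cX|-1 .
\end{equation}
\eop

For a nested family, part (i) and Theorem \ref{card}(iii) replace the term
$\log|\cF|$ that (\ref{old}) would give by an iterated logarithm of the largest
$C_n(\cP)$.

\section{Optimality of the Rate of Convergence}

This section gives lower bounds that match Theorem \ref{main}. In each of them the
wrong class wins strictly, so tie-breaking plays no role. Replacing $\epsilon$ by
$\epsilon-1/n$ gives the same lower bounds for the strict event in (\ref{old}).

Let $\cQ$ be any class on a finite alphabet $\cZ$ that contains a strictly positive
distribution $f^*$. Counting types gives $C_n(\cQ)\le(n+1)^{|\cZ|}$. For $\bm z$
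i.i.d.\ from $f^*$, put $\Lambda=\log\sup_{f\in\cQ}f(\bm z)/f^*(\bm z)$. By
(\ref{chi}) and Markov's inequality,
\begin{equation}\label{Lam}
\Prob[\Lambda\le2|\cZ|]\ge1/2 .
\end{equation}
For $\beta>0$, define $\pi_\pm(y)=e^{\pm\beta y}/(2\cosh\beta)$ on $\{-1,1\}$, and let
$Y=\sum_iy_i$. Let $b_n$ be the law of a sum of $n$ independent uniform signs.
Under $\pi_-$,
\begin{equation}\label{walk}
\Prob[Y=j]=(\cosh\beta)^{-n}e^{-\beta j}b_n(j).
\end{equation}

\begin{theorem}\label{low1}
For every $0<\epsilon\le1/3$ there are a family $\{\cP^*,\cP'\}$ on
$\cZ\times\{-1,1\}$ and a strictly positive $p^*\in\cP^*$ such that
$C_n(\cP^*)=C_n(\cQ)$ for all $n$, and
\[
\Prob[\dB(\hat p,p^*)\ge\epsilon]\ge
c\,\frac{C_n(\cP^*)^{1/2}e^{-n\epsilon}}{\sqrt{n\epsilon}}
\quad\text{whenever } n\epsilon\ge A(1+\log C_n(\cQ))^2 .
\]
The constants $c,A>0$ depend only on $|\cZ|$.
\end{theorem}

For fixed $\epsilon$ the condition holds for all large $n$, so the power
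$\Ddim/4-1/2$ in Corollary \ref{ddim} cannot be lowered. If the members of $\cQ$ are
bounded away from zero, the theorem also matches Theorem \ref{main}(b) for
$\epsilon$ as small as a constant times $(\log n)^2/n$.

\medskip\noindent
{\em Proof.} Choose $\beta$ with $\cosh\beta=e^\epsilon$. Then $\beta\le1$ and
$2\epsilon\le\beta^2\le3\epsilon$. Put
\[
\cP^*=\{f\otimes\pi_-:f\in\cQ\},\qquad\cP'=\{f^*\otimes\pi_+\},\qquad
p^*=f^*\otimes\pi_- .
\]
Then $\dB(q_{\cP'},p^*)=\epsilon$, and $\cP'$ is selected when
$2\beta Y>\Lambda-\log C_n(\cQ)$. Let $s=(2|\cZ|-\log C_n(\cQ))/(2\beta)$. By
independence, (\ref{Lam}) and (\ref{walk}), this has probability at least
\[
\tfrac12e^{-n\epsilon}\sum_{s<j\le s+4/\beta}e^{-\beta j}b_n(j).
\]
The range contains at least $1/\beta$ integers with the parity of $n$. If $A$ is
large enough, they lie in $[-\sqrt n,\sqrt n]$, where Stirling's formula gives
$b_n(j)\ge c_0/\sqrt n$ with an absolute $c_0>0$. For each of them
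$e^{-\beta j}\ge e^{-|\cZ|-4}C_n(\cQ)^{1/2}$. The claim follows. \eop

The next theorem shows that the effective cardinality also gives the right order
for some uncountable families.

\begin{theorem}\label{low2}
For every $\epsilon>0$ and integer $d\ge2$ there are an uncountable family $\cF$ and
$p^*\in\cP^*\in\cF$ that satisfy the conditions of Theorem \ref{main}{\rm(c)}, with
$C_n(\cP^*)=C_n(\cQ)$, $L_n=O(\log n)$,
$\kappa_n(\cF,\epsilon)=\Theta(n^{(d-1)/2})$ and
\[
\Prob[\dB(\hat p,p^*)\ge\epsilon]
=\Theta\left(\kappa_n(\cF,\epsilon)\,C_n(\cP^*)^{1/2}n^{-1/2}e^{-n\epsilon}\right).
\]
\end{theorem}
{\em Proof.} Let $\phi_\theta$ be the $N(\theta,I_d)$ density. Take
$\cP^*=\{f\otimes\phi_0:f\in\cQ\}$ and $p^*=f^*\otimes\phi_0$. The other classes are
the singletons $\{f^*\otimes\phi_\theta\}$ with $|\theta|^2=8\epsilon$. Then $p^*>0$
and $N(\delta)$ is polynomial in $1/\delta$. Each singleton is at distance
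$\epsilon$ from $p^*$ and has midpoint $f^*\otimes\phi_{\theta/2}$. Theorem
\ref{card}(i),(iv) and sufficiency of the sample mean give
\[
\kappa_n(\cF,\epsilon)\le1+(2\pi)^{-d/2}\int_{\mathbb R^d}
e^{-(|y|-\sqrt{2n\epsilon})^2/2}\,dy=O(n^{(d-1)/2}).
\]
Let $G\sim N(0,I_d)$ be $\sqrt n$ times the mean of the Gaussian components. A
singleton is selected when $\sqrt{8n\epsilon}\,|G|-4n\epsilon>\Lambda-\log C_n(\cQ)$.
By (\ref{Lam}), this has probability at least $\frac12\Prob[|G|>s]$, where
\[
s=\sqrt{2n\epsilon}+\frac{2|\cZ|-\log C_n(\cQ)}{\sqrt{8n\epsilon}},\qquad
\frac{s^2}2=n\epsilon-\frac12\log C_n(\cQ)+O(1).
\]
Since $\Prob[|G|>s]=\Theta(s^{d-2}e^{-s^2/2})$, the probability is at least a constant
times $n^{d/2-1}C_n(\cQ)^{1/2}e^{-n\epsilon}$. Comparison with Theorem
\ref{main}(c) proves both assertions. \eop

Next we show that the entropy term cannot be removed.

\begin{theorem}\label{low3}
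Let $n\ge16$ and $4/n\le\eta\le1/4$. There are a family of two classes on a finite
alphabet and $\epsilon>0$ such that the condition of Theorem \ref{main}{\rm(b)} holds
with $B=e^9$, and
\[
L_n\le5\eta n,\qquad t\ge n,\qquad
\Prob[\dB(\hat p,p^*)\ge\epsilon]\ge e^{-11}\eta\,e^{-t}.
\]
\end{theorem}

Here $\eta\ge L_n/(5t)$, so the term $L_n/t$ is attained. For $\eta\gg n^{-1/2}$ the
gain of $t^{-1/2}$ fails, and for $\eta=1/4$ the bound (\ref{old}) is tight up to a
constant.

\medskip\noindent
{\em Proof.} Take $\beta=4$ and $\cX=\{-1,1\}\times\{1,\dots,M\}$. Extend $\pi_\pm$ to
$\cX$ by an independent uniform label. Let $p^*=\pi_-$ and $\cP^*=\{p^*\}$. For
integers $s\in[-n,n]$ with the parity of $n$, put
\[
Z_s=E_{\pi_+}[e^{-2\eta|Y-s|}]\in[e^{-4\eta n},1],\qquad\psi(s)=8s-\log Z_s .
\]
Fix the least such $s$ with $\psi(s)>0$. Since $8s\le\psi(s)\le8s+4\eta n$, we have
$-\eta n/2<s\le2$, and so $|s|\le\eta n/2$. Also $\psi(s-2)\le0$ gives
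$\psi(s)\le16+4\eta\le17$.

Let $\cP'$ consist of the distributions proportional to $\pi_+\exp(4\eta 1_D)$, where
$D\subset\cX$ has $(n+s)/2$ points of sign $+1$ and $(n-s)/2$ points of sign $-1$.
Let $M\to\infty$ with $n$ fixed. The normalizing constants tend to $1$. Samples with
a repeated label have vanishing probability, and all likelihood ratios stay
bounded. If the labels are distinct, the best $D$ contains $n-|Y-s|/2$ sample
points. Hence $C_n(\cP')\to e^{4\eta n}Z_s$, and on such samples
\[
\frac{q_{\cP'}(\bx)}{p^*(\bx)}\longrightarrow\frac{\exp(8Y-2\eta|Y-s|)}{Z_s}.
\]
At $Y=s$ the limit is $e^{\psi(s)}>1$. By (\ref{walk}), the probability of selecting
$\cP'$ is therefore asymptotically at least
\begin{equation}\label{atom}
(\cosh4)^{-n}Z_s^{-1/2}e^{-\psi(s)/2}b_n(s).
\end{equation}
Set $\epsilon=\dB(q_{\cP'},p^*)$. Then $t=n\epsilon$ and
\begin{equation}\label{aff}
e^{-t}\longrightarrow(\cosh4)^{-n}Z_s^{-1/2}\sum_jb_n(j)e^{-\eta|j-s|}.
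\end{equation}
We have $b_n(s\pm2)/b_n(s)\le(n+|s|)/(n-|s|)\le e^{4\eta/3}$. Log-concavity of the
binomial coefficients then gives $b_n(j)\le b_n(s)e^{2\eta|j-s|/3}$. So the sum in
(\ref{aff}) is at most $b_n(s)\coth(\eta/3)\le4b_n(s)/\eta$. Comparing with
(\ref{atom}) proves the probability bound for large $M$.

The limit in (\ref{aff}) is at most $(\cosh4)^{-n}e^{n/2}$, so $t\ge n$. For large $M$,
the class $\cP'$ lies in the single bracket $[e^{-\eta}\pi_+,e^{4\eta}\pi_+]$. This
gives $B=e^9$ and $N(4\eta)\le2$, hence $L_n\le5\eta n$. \eop

Finally, truncations must be excluded in Theorem \ref{main}(c).

\begin{example}{\rm
On three letters let $p^*=(e^{-\epsilon},1-e^{-\epsilon},0)$ and
$p=(e^{-\epsilon},0,1-e^{-\epsilon})$. Take $\cP^*=\{p^*,(0,1,0)\}$ and $\cP'=\{p\}$.
Then $1<C_n(\cP^*)\le2$, $L_n=O(1)$ and $\dB(q_{\cP'},p^*)=\epsilon$. The class $\cP'$
is selected when every observation is the first letter. This has probability
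$e^{-n\epsilon}\ge e^{-t}/\sqrt2$.}
\end{example}

\section{Conclusion}

We have determined the power of $n$ in the tail bound for MDL learning of NML
distributions. For a finite family it is $\Ddim/4-1/2$, under conditions that
involve no smoothness. For general families the number of classes is replaced by
the effective cardinality. The gain of $n^{-1/2}$ concerns the tail probability:
for a fixed finite family, the bound on the expected distance remains of order
$(\log n)/n$.

Two problems are left open. For parametric classes, Theorem \ref{main}(b) gives the
full factor $t^{-1/2}$ only when $t$ is at least of order $(\log n)^2$; a local
entropy might extend this to smaller $t$. A version of Theorem \ref{env} for
piecewise i.i.d.\ data would be the natural tool for sharpening the error bounds
for MDL change detection in \cite{Y}.

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{env}}

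Here $\lesssim$ and $O(\cdot)$ hide constants that depend only on $B$. We restrict
$\cX$ to $\{r>0\}$. Since $v\le4\log^2B$, Markov's inequality settles the cases $n=1$
and $nv<1$, so we exclude them. The event $\{\mu>e^{t-1}r\}$ is an increasing union
of the corresponding events for finite subsets of $\cM$. We may therefore assume
that $\cM$ is finite. By scaling we may assume $\int\mu=1$, and then $w\le1$.

From now on $E$ denotes expectation for $\bx\sim\mu$. Let
$W(\bx)=\log(\mu(\bx)/r(\bx))$ and $I_s=\{s\le W\le s+1\}$. We shall prove that for
every real $s$,
\begin{equation}\label{shell}
nv\,\mu(I_s)\lesssim\sqrt{nv}+L .
\end{equation}
This suffices, because the probability of $\{W\ge t\}$ under $r$ equals
$E[e^{-W}1_{\{W\ge t\}}]\le\sum_{j\ge0}e^{-t-j}\mu(I_{t+j})$.

The plan is to estimate the maximizing density from the first half of the sample,
and to use this estimate to move coordinates of the second half so that $W$ tends
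to increase. Step 2 bounds the resulting flow through $I_s$ from below. Steps 3--5
bound it from above.

\medskip\noindent
{\em Step 1: A preliminary estimate and bounds for sums.}
Discard the brackets $[l_j,h_j]$ that miss $\cM$, and fix $m_j\in\cM$ in each of the
others. Shrink the brackets so that $r/B\le l_j\le h_j\le Br$ on $S$. Put
$b_j=1_S(h_j-l_j)/r$. Then $0\le b_j\le B$, $\int b_jr\le\delta$ and
$\int h_j\le1+\delta$.

Let $\hat m$, a function of $\bx$, attain the maximum that defines $\mu(\bx)$. Let $J$
be the index of a bracket containing $\hat m$, so that $\mu(\bx)\le h_J(\bx)$. Let
$n_1=\lfloor n/2\rfloor$, $n_2=n-n_1$ and $\bx'=(x_1,\dots,x_{n_1})$. Let $K$ be an
index maximizing $h_k(\bx')$. All ties are broken in a fixed order. Note that $K$
depends only on $\bx'$.

Put $D_{jk}=\int(\sqrt{h_j}-\sqrt{h_k})^2$, so that
$\int\sqrt{h_jh_k}\le1+\delta-D_{jk}/2$. On $\{J=j,K=k\}$ we have
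$\mu(\bx)\le\sqrt{h_j(\bx')h_k(\bx')}\prod_{i>n_1}h_j(x_i)$. This event therefore has
$\mu$-probability at most $\exp(n\delta-n_1D_{jk}/2)$. Hence
$E\exp(n_1D_{JK}/2)\le N^2e^{n\delta}$. Since
$\int(\sqrt{h_j}-\sqrt{m_j})^2\le\delta$, Jensen's inequality gives
\begin{equation}\label{pilot}
nE\int(\sqrt{m_J}-\sqrt{m_K})^2\lesssim L .
\end{equation}

For a function $\xi$ on $\cX$ write $\Sigma\xi=\sum_{i>n_1}\xi(x_i)$. Let $\xi_{jk}$ be
deterministic functions with $|\xi_{jk}|\le1$, and put $\xi=\xi_{JK}$ and
$Z=\Sigma\xi-n_2\int(\xi+\xi^2)m_J$. From $e^a\le1+a+a^2$ for $|a|\le1$ we get
\[
\int e^{\xi_{jk}}h_j\le\exp\Big(\int(\xi_{jk}+\xi_{jk}^2)m_j+3\delta\Big).
\]
Using $\mu\le h_J$ and summing over $(j,k)$ gives $Ee^Z\le N^2e^{3n\delta}$. Thus
$EZ_+\le\log(1+Ee^Z)\lesssim L$. We apply this to small positive and negative
multiples of $\xi$. For any $\xi=\xi_{JK}$ with $|\xi_{jk}|\lesssim1$ we obtain
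\begin{align}
E\,\Sigma\xi&\lesssim nE\int\xi m_J+L&&\text{if }\xi\ge0,\label{up}\\
E\Big(\frac{n_2}2\int\xi m_J-\Sigma\xi\Big)_+&\lesssim L&&\text{if }\xi\ge0,\label{down}\\
E(\Sigma\xi)_+&\lesssim nE\int\xi^2m_J+L&&\text{if }\textstyle\int\xi m_J=0.\label{cent}
\end{align}

Define $u=1_S\log(\hat m/m_K)$ and $\eta=1_S\log^2(m_J/m_K)+b_J$. The function $\eta$
depends on $\bx$ only through $(J,K)$. On $S$ we have
$|\log(\hat m/m_J)|\le Bb_J$ and
$r\log^2(m_J/m_K)\le4B(\sqrt{m_J}-\sqrt{m_K})^2$. By (\ref{pilot}) and (\ref{up}),
\begin{equation}\label{eta}
u^2\lesssim\eta\lesssim1,\qquad E\Big[n\int\eta r+\Sigma\eta\Big]\lesssim L .
\end{equation}

\noindent
{\em Step 2: The lower bound for the flow.}
For $y,z\in S$ put
\[
\Delta(y,z)=g_{m_K}(z)-g_{m_K}(y),\qquad
\omega(y,z)=\frac v{V(m_K)}\,\Delta(y,z)_+ ,
\]
and let both be zero outside $S\times S$. The kernel $\omega$ depends only on $\bx'$.
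Since $v/V(m_K)\le1$,
\begin{equation}\label{omega}
0\le\omega\le2\log B,\qquad\iint\omega\Delta\,r(y)r(z)=v,\qquad
\iint\omega^2\,r(y)r(z)\le v .
\end{equation}
Let $\bx^{i\to z}$ be $\bx$ with $x_i$ replaced by $z$. Put $R=1+2\log B$,
$\varphi=\min\{(W-s)_+,R\}$ and
\[
\Gamma(\bx)=\sum_{i>n_1}\int\omega(x_i,z)m_K(z)
\{\varphi(\bx^{i\to z})-\varphi(\bx)\}\,dz .
\]
The density $\hat m$ also competes in the maximum at $\bx^{i\to z}$. Therefore
\begin{equation}\label{tangent}
\mu(\bx^{i\to z})\ge\mu(\bx)\,\hat m(z)/\hat m(x_i)\qquad(x_i\in S).
\end{equation}
Suppose that $\mu(\bx)>0$, $x_i,z\in S$ and $\Delta=\Delta(x_i,z)>0$. By
(\ref{tangent}), $W(\bx^{i\to z})\ge W(\bx)+\hat\Delta$, where
\[
\hat\Delta=g_{\hat m}(z)-g_{\hat m}(x_i)=\Delta+u(z)-u(x_i),\qquad
|\hat\Delta|\le R-1 .
\]
So the increment of $\varphi$ is at least $\hat\Delta$ on $I_s$, and at least
$\min(\hat\Delta,0)$ elsewhere. Since
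$2\Delta\hat\Delta\ge\Delta^2-(u(z)-u(x_i))^2$, in both cases
\[
\Delta\{\varphi(\bx^{i\to z})-\varphi(\bx)\}\ge
\tfrac12 1_{I_s}\Delta^2-u(z)^2-u(x_i)^2 .
\]
Let $\xi(y)=\int\omega(y,z)\Delta(y,z)m_K(z)\,dz$. It follows that
\[
\Gamma\ge\tfrac12 1_{I_s}\Sigma\xi-n\int u^2m_K-\Sigma u^2 .
\]
We have $0\le\xi\lesssim1$, and $\int\xi m_J\ge v/B^2$ by (\ref{omega}). Now
(\ref{down}) and (\ref{eta}) give
\begin{equation}\label{flow}
\frac{n_2v}{4B^2}\,\mu(I_s)\le E\Gamma+O(L).
\end{equation}

\noindent
{\em Step 3: Summation by parts.}
Exchanging the variables $x_i$ and $z$ does not affect $K$. Thus
$E\Gamma=\int\varphi\Psi$ and $\int\Psi=0$, where
\[
\Psi(\bx)=\sum_{i>n_1}\int\big\{\omega(z,x_i)m_K(x_i)\mu(\bx^{i\to z})
-\omega(x_i,z)m_K(z)\mu(\bx)\big\}\,dz .
\]
For a bounded kernel $\omega'$ supported on $S\times S$ and for $m\in\cM$, define
\[
\sigma[\omega',m](y)=\frac{m_K(y)}{m(y)}\int\omega'(z,y)m(z)\,dz
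-\int\omega'(y,z)m_K(z)\,dz\qquad(y\in S),
\]
and let it be zero off $S$. This function is linear in $\omega'$, and
$\int\sigma[\omega',m]\,m=0$. By (\ref{tangent}),
$\Psi\ge\mu\,\Sigma\sigma[\omega,\hat m]$.

Let $\omega^\top(y,z)=\omega(z,y)$ and $\bar\omega=\omega+\omega^\top$. Put
$\lambda_m=\sigma[\omega^\top,m]$ and $\tau_m=\sigma[\bar\omega,m]$, so that
$-\sigma[\omega,m]=\lambda_m-\tau_m$. As $0\le R-\varphi\le R$,
\begin{equation}\label{parts}
E\Gamma=\int(R-\varphi)(-\Psi)\le
R\,E(\Sigma\lambda_{\hat m})_++R\,E(-\Sigma\tau_{\hat m})_+ .
\end{equation}

\noindent
{\em Step 4: The symmetric term.}
Since $\bar\omega$ is symmetric, for $y\in S$ we have
\[
\tau_m(y)=\int_S\bar\omega(y,z)m_K(z)
\left\{\frac{m(z)/m_K(z)}{m(y)/m_K(y)}-1\right\}dz .
\]
All ratios here are bounded above and below. Hence $|\tau_{m_J}|\lesssim1$ and
$\tau_{m_J}^2\lesssim1_S(\eta+\int\eta r)$. The function $\tau_{m_J}$ depends only on
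$(J,K)$ and is centered under $m_J$. By (\ref{cent}) and (\ref{eta}),
$E(-\Sigma\tau_{m_J})_+\lesssim L$.

The densities $\hat m$ and $m_J$ lie in one bracket. So
$|m_K/\hat m-m_K/m_J|\le B^3b_J$ on $S$, and $\int|\hat m-m_J|\le\delta$. The definition
of $\sigma$ then gives $|\tau_{\hat m}-\tau_{m_J}|\lesssim b_J+\delta\le\eta+\delta$.
Using (\ref{eta}) again,
\begin{equation}\label{sym}
E(-\Sigma\tau_{\hat m})_+\lesssim L .
\end{equation}

\noindent
{\em Step 5: The reversed term.}
A union bound over the brackets would cost a factor $\sqrt L$ here. We use
conservation of mass instead. Choose $A_1\lesssim1$ with $A_1\ge2\log B$ and
$|\lambda_m|\le A_1$ for all $m\in\cM$. Put $\theta=1/(2A_1\sqrt{nv})$.

Keep $\bx'$ fixed, and update each of the other coordinates independently: a point
$y$ jumps to $z$ with sub-probability density $\theta\omega^\top(y,z)m_K(z)$, and
otherwise stays where it is. On one coordinate this Markov kernel sends the density
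$m$ to $m(1+\theta\lambda_m)$. On $\cX^n$ it sends $\mu$ to a probability density
$\mu'$. A Markov kernel preserves inequalities between measures, and
$\mu(\bx)\ge w(m)m(\bx)$. Hence, almost everywhere and for all $m\in\cM$ at once,
\[
\mu'(\bx)\ge w(m)m(\bx)\prod_{i>n_1}(1+\theta\lambda_m(x_i)).
\]
Take $m=\hat m$ and integrate. This gives
$E\prod_{i>n_1}(1+\theta\lambda_{\hat m}(x_i))\le1$. Since $\log(1+a)\ge a-a^2$ for
$|a|\le1/2$, we conclude that
\[
E\big(\theta\Sigma\lambda_{\hat m}-\theta^2\Sigma\lambda_{\hat m}^2\big)_+\le\log2 .
\]
By the Cauchy--Schwarz inequality,
$\lambda_{\hat m}(y)^2\lesssim\zeta(y):=\int\bar\omega(y,z)^2r(z)\,dz$. The function
$\zeta$ is bounded, is supported on $S$ and depends only on $K$. By (\ref{omega}),
$\int\zeta r\le2v$. Thus (\ref{up}) gives $E\Sigma\zeta\lesssim nv+L$, and
\begin{equation}\label{rev}
E(\Sigma\lambda_{\hat m})_+\lesssim\theta^{-1}+\theta(nv+L)\lesssim\sqrt{nv}+L .
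\end{equation}
Combining (\ref{flow}), (\ref{parts}), (\ref{sym}) and (\ref{rev}) proves
(\ref{shell}). \eop

\subsection{Proof of Theorem \ref{main}(c)}

Since $N(\delta)$ is always finite, $L_n=o(n)$ and $\delta_n\to0$. By part (a), it
suffices to treat large $n$. By (\ref{CL}) and (\ref{aP}),
\begin{equation}\label{far}
\rho(p)^n\le e^{-n\epsilon+L_n}\qquad(p\in\cP\in\cF_\epsilon).
\end{equation}

The Hellinger closure of $\cU$ is compact. To each of its points $p_0$ we assign
below a radius $\gamma=\gamma(p_0)>0$. Finitely many of the balls
$\{p:\|\sqrt p-\sqrt{p_0}\|_2<\gamma\}$ cover $\cU$. For each of them, take a finite
cover of $\cU$ by brackets of Hellinger size $\gamma$, and keep the brackets that
contain a member of $\cU$ lying in the ball. This covers $\cU$ by finitely many
pieces $O=\cU\cap[l,h]$, which do not depend on $n$ or $\epsilon$. For each piece, the
square roots of $l$, of $h$ and of all $p\in O$ are within $2\gamma$ of $\sqrt{p_0}$ in
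$L^2$.

If $\hat\cP\in\cF_\epsilon$, then by (\ref{sel}) some piece satisfies
$\sup_{p\in\hat\cP\cap O}p(\bx)\ge p^*(\bx)C_n(\hat\cP)/C_n(\cP^*)$. This piece meets a
class of $\cF_\epsilon$. By (\ref{rep}) and (\ref{CL}), it also satisfies both
\begin{equation}\label{two}
\sup_{p\in O}w(p)m_p(\bx)\ge e^tp^*(\bx)\qquad\text{and}\qquad
h(\bx)\ge e^{-2L_n}p^*(\bx).
\end{equation}
It remains to bound the probability of (\ref{two}) for each piece that meets a class
of $\cF_\epsilon$. Since $p_0$ is not a truncation, one of the following four cases
holds. Probabilities of subsets of $\cX$ are taken under $p^*$.

\medskip\noindent
{\em Case 1: $p_0/p^*$ is not almost surely constant on $\{p_0>0\}$.}
There are $0<a_1<a_2<a_3<a_4<\infty$ such that $p_0/p^*$ falls in each of $(a_1,a_2)$
and $(a_3,a_4)$ with positive probability. Define subsets of $\{p^*>0\}$ by
\[
S_0=\{a_1p^*\le l,\ h\le a_2p^*\},\qquad S_1=\{a_3p^*\le l,\ h\le a_4p^*\}.
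\]
By Chebyshev's inequality, both have positive probability if $\gamma$ is small
enough. Let $S=S_0\cup S_1$. Every $p\in O$ has
$\rho(p)\ge\rho_0:=\sqrt{a_1}\,\Prob[S_0]$. Moreover
$\sqrt{a_1}\le m_p/p^*\le\sqrt{a_4}/\rho_0$ on $S$, and
\[
V(m_p)\ge\tfrac14\Prob[S_0]\Prob[S_1]\log^2(a_3/a_2)>0 .
\]
These constants do not depend on $n$ or $\epsilon$. By Lemma \ref{br} with
$\delta=\delta_n$ and Theorem \ref{env}, the first event in (\ref{two}) has probability
$O((n^{-1/2}+L_n/n)\kappa e^{-t})$.

\medskip\noindent
{\em Case 2: $\rho(p_0)>0$ and $p_0/p^*=c\ne1$ almost surely on $\{p_0>0\}$.}
Write $\rho_\alpha(p)=\int p^\alpha(p^*)^{1-\alpha}$. Choose $\alpha\in\{1/4,3/4\}$ with
$c^\alpha<c^{1/2}$, so that $\rho_\alpha(p_0)<\rho(p_0)$. H\"older's inequality gives
$|\rho_\alpha(p)-\rho_\alpha(p')|\le\|p-p'\|_1^\alpha$. So for small $\gamma$ there is
$\vartheta<1$ with $\rho_\alpha(h)\le\vartheta\rho(p)$ for all $p\in O$. By Markov's
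inequality and (\ref{far}), the second event in (\ref{two}) has probability at most
\[
e^{2\alpha L_n}\rho_\alpha(h)^n\le\vartheta^ne^{3L_n}e^{-n\epsilon}=O(n^{-1/2}e^{-t}).
\]

\noindent
{\em Case 3: $\rho(p_0)=0$.}
Take $2\gamma\le e^{-\epsilon_1-1}$. Since $\rho(h)\le2\gamma$, the second event in
(\ref{two}) has probability at most
$e^{L_n}\rho(h)^n\le e^{L_n-n}e^{-t}=O(n^{-1/2}e^{-t})$.

\medskip\noindent
{\em Case 4: $p_0=p^*$.}
Take $1-2\gamma>e^{-\epsilon_0/2}$. Then $\rho(p)>e^{-\epsilon_0/2}$ for all $p\in O$. By
(\ref{far}), $O$ meets no class of $\cF_\epsilon$ once $n$ is large.

\medskip
All four bounds are uniform in $\epsilon\in[\epsilon_0,\epsilon_1]$, and $\kappa\ge1$.
Summing over the pieces completes the proof. \eop

\end{document}
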